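# A PAC-Bayesian Stability Bound for Equivariant Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivariant imaging learns a signal distribution from the outputs of a single operator with a nullspace, knowing only that the distribution is invariant under a group. The existing theory treats uniqueness. It leaves open whether learning is stable and how many samples it takes. We answer both questions for Gaussian and random sign operators and every compact group. With $m\gtrsim\varepsilon^{-2}(\omega^2+\nu)$ measurements, the operator preserves, within a factor $1\pm\varepsilon$, the Wasserstein distance from any invariant distribution on the signal set to any other invariant distribution. Here $\omega$ is the Gaussian width that governs recovery when the signal set is known, and $\nu$ is an explicit function of the multiplicities and degrees of the irreducible representations. For Gaussian operators and fixed $\varepsilon$, this is the optimal order for stable recovery and learning together. The proof is a multiscale PAC-Bayesian analysis in the Fourier domain, and it yields an equivariant form of Chevet's inequality.

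## 1 Introduction

In many imaging problems no clean signal is ever observed. The data are measurements $y=Ax$, with $A\in\mathbb R^{m\times n}$ and $m<n$, and they carry no information about the nullspace of $A$. Symmetry can supply that information. If the law of $x$ is invariant under transformations $T_g$, the same data are also samples from each operator $AT_g$. This is the principle of equivariant imaging [CTD21].

Tachella, Chen and Davies [TCD23] gave conditions under which the exact measurement distribution determines the signal distribution. They note that their results are geometric and do not cover sample complexity. A learner only ever has an approximation of the measurement distribution, so the missing ingredient is stability: if two invariant distributions produce similar measurements, must they be similar?

Restricted isometry does not answer this. The competing distribution is fitted to the data, so it depends on $A$, and it need not be low-dimensional. Moreover, each transformed copy of a spurious signal may imitate a different true signal.

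**Contributions.** We prove stability uniformly over all invariant competitors, with a number of measurements of optimal order. It follows that an estimator that does not know the signal set learns the distribution, up to a constant factor, as accurately as the empirical measure of clean samples does. The method comes from the generalization analysis of equivariant networks by Behboodi, Cesa and Cohen [BCC22]. They perturb a layer with Gaussian noise in the Fourier domain, bound the spectral norm of the noise through multiplicities of irreducible representations (irreps), and pay for the perturbation in KL divergence. We apply this scheme to the spurious signal, at all scales simultaneously. To our knowledge, this is the first stability and finite-sample guarantee for learning a general signal model from one operator and a symmetry.

## 2 Related Works

**Learning from incomplete measurements.** Blind compressed sensing [GE11] exhibited the obstruction caused by a fixed nullspace. AmbientGAN [BPD18] matches distributions in measurement space, and its uniqueness guarantees use rich families of operators. The closest work is [TCD23]. Let $\kappa$ be the largest ratio of multiplicity to degree among the complex irreps. That paper shows that $m\ge\kappa$ is necessary for uniqueness. For cyclic groups and signal sets of dimension $k$, it shows that $m>2k+\kappa+1$ generic measurements suffice. Quantitative identification has been studied for binary measurements from many independent operators [TJ23]. In our setting all the operators $AT_g$ share the same randomness. See [TD26] for a survey.

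**Uniform bounds for random matrices.** Gaussian width controls the distortion of a fixed set [Gor88], and Chevet's inequality [Che78] controls the norm of a Gaussian operator. For matrices with group structure the usual tool is chaining [KMR14], which typically costs logarithmic factors.

PAC-Bayesian bounds for random matrices appear, for example, in [Zhi24], and multiscale information bounds in [AB07, AAV18]. The restriction of a Gaussian posterior to an event of probability $1/2$, used in [BCC22], comes from [NBS18]. We also borrow the splitting of a vector by the size of its coefficients [Bou89], the Gaussian shift proof of the dual Sudakov inequality [LT91, §3.3], and sequential transport [Mar96, Tal96].

## 3 Background

### 3.1 Preliminaries and notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letters $C,c$ denote positive absolute constants. The relation $a\approx_\varepsilon b$ means $|a-b|\le\varepsilon b$. A standard Gaussian vector is denoted by $\gamma$, and a standard Gaussian $m\times n$ matrix by $\Gamma$.

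Distributions have finite second moment. The quadratic Wasserstein distance is $W_2$, and $A\mu$ is the image of $\mu$ under $A$.

The signal set $\mathcal X\subset\mathbb R^n$ is closed and has at least two points. Its secant set and width are
$$
\mathcal S=\Big\{\frac{x-x'}{|x-x'|}:\ x\ne x'\in\mathcal X\Big\},\qquad \omega=\mathbb E\sup_{y\in\mathcal S}\langle\gamma,y\rangle .
$$

### 3.2 Equivariant imaging

**Example.** Let $T_g$ be the cyclic shifts and let $f_k$ be the Fourier basis. A vector $v$ is indistinguishable from the zero signal when $AT_gv=0$ for all $g$. Averaging over shifts gives
$$
\frac1n\sum_g|AT_gv|^2=\sum_k|\hat v_k|^2\,|Af_k|^2 .
$$
One generic measurement makes every $Af_k$ nonzero, which gives uniqueness. For a Gaussian operator, making all the $|Af_k|$ comparable takes about $\log n$ measurements. Thus stability depends on the number of frequencies as well as on their multiplicities.

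**General model.** A compact group $G$, with Haar probability measure $dg$, acts on $\mathbb R^n$ by a continuous orthogonal representation $T$. The set $\mathcal X$ is invariant. In a suitable orthonormal basis,
$$
T_g=\bigoplus_{j=1}^J I_{n_j}\otimes\psi_j(g).
$$
The $\psi_j$ are distinct real irreps, with multiplicities $n_j\ge1$ and degrees $d_1\le\dots\le d_J$. Define
$$
\nu=1+\max_{j\le J}\frac{n_j+\log j}{d_j}.
$$

A matrix is *equivariant* if it commutes with every $T_g$. By the real form of Schur's lemma (see [BCC22]), the equivariant matrices are
$$
W=\bigoplus_j\sum_{k=1}^{c_j}W_{j,k}\otimes B_{j,k},\qquad \|W\|_F^2=\sum_{j,k}d_j\|W_{j,k}\|_F^2. \tag{1}
$$
Here $c_j\in\{1,2,4\}$, the $B_{j,k}$ are fixed orthogonal matrices, and the $W_{j,k}\in\mathbb R^{n_j\times n_j}$ are free. By a *projection* we always mean an equivariant orthogonal projection.

The orbit covariance of a vector $u$ is
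$$
\Sigma_u=\int T_guu^\top T_g^\top\,dg .
$$
It is equivariant, and $\operatorname{tr}(P\Sigma_u)=|Pu|^2$ for every projection $P$.

## 4 PAC-Bayesian stability bound

**Theorem 4.1 (Stability of equivariant imaging).** *Let $\sqrt m\,A$ have independent standard Gaussian entries, or independent uniform signs. Let $\varepsilon,\eta\in(0,1/2]$ and*
$$
m\ge C\varepsilon^{-2}\big(\omega^2+\nu+\log(1/\eta)\big).
$$
*With probability at least $1-\eta$, the following hold simultaneously.*

1. *For all $x,x'\in\mathcal X$, $\ |Ax-Ax'|^2\approx_\varepsilon|x-x'|^2$.*
2. *For all $v\in\mathbb R^n$, $\ \int\operatorname{dist}(AT_gv,A\mathcal X)^2\,dg\approx_\varepsilon\operatorname{dist}(v,\mathcal X)^2$.*
3. *For every invariant distribution $\mu$ on $\mathcal X$ and every invariant distribution $\mu'$ on $\mathbb R^n$,*
$$
W_2(A\mu,A\mu')^2\approx_\varepsilon W_2(\mu,\mu')^2 .
$$

*Conversely, if $A=\Gamma/\sqrt m$ satisfies 1 and 3 for $\varepsilon=1/2$ with probability greater than $1/2$, then $m\ge c(\omega^2+\nu)$.*

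Part 1 is classical. Part 2 says that the distance to the unknown signal set can be estimated from the measurement set. In part 3, nothing is assumed of $\mu'$ beyond invariance. Theorem C.1 is a stronger version that holds for every coupling.

For finite data $y_1,\dots,y_N$ we use the following estimator. Consider all random pairs $(\iota,v)$ with $\iota$ uniform on $\{1,\dots,N\}$ and $v$ having an invariant law, and choose one minimizing $\mathbb E|Av-y_\iota|^2$. Let $\hat\mu$ be the law of $v$, and let $\hat x_i=\mathbb E[v\mid\iota=i]$. This is a linear program over measures, and it does not involve $\mathcal X$.

**Corollary 4.2 (Finite samples and noise).** *With probability at least $1-\eta$, the operator of Theorem 4.1 also has the following property. Let $\mu$ be an invariant distribution on $\mathcal X$, and let $y_i=Ax_i+e_i$ with arbitrary $x_i\in\mathcal X$ and $e_i\in\mathbb R^m$. Put*
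$$
\Delta=W_2\Big(\frac1N\sum_i\delta_{x_i},\mu\Big),\qquad s^2=\frac1N\sum_i|e_i|^2 .
$$
*Then*
$$
W_2(\hat\mu,\mu)\le3\Delta+3s,\qquad \Big(\frac1N\sum_i|\hat x_i-x_i|^2\Big)^{1/2}\le2\Delta+3s .
$$

We outline the proof. Write a competitor as $v=z+u$, with $z\in\mathcal X$ and a residual $u$. Then $|A(v-x)|^2$ splits into a secant term, a residual term and a cross term. Gordon's theorem controls the first. Section 4.1 controls the second on average over the orbit of $u$. The cross term is the main difficulty, because the secant may change along the orbit. It is the subject of Section 4.2. Full proofs are in the supplementary material.

### 4.1 Perturbation Bounds in the Fourier Domain

The first lemma adapts the spectral estimate of [BCC22] and turns it into a count of invariant subspaces.

**Lemma 4.3.** *Let $Z$ be a standard Gaussian element of the space of equivariant matrices, for the Frobenius inner product. Then $\mathbb E\|Z\|\le C\sqrt\nu$. Consequently, a set of projections of rank $r$ with pairwise spectral distances greater than $1/8$ has at most $e^{C\nu r}$ elements.*

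**Lemma 4.4.** *Let $m\ge1$, $t\geq0$ and $H=\Gamma^\top\Gamma/m-I$. With probability at least $1-e^{-t}$,*
$$
\Big\|\int T_g^\top HT_g\,dg\Big\|\le C\Big(\sqrt{\frac{\nu+t}{m}}+\frac{\nu+t}{m}\Big).
$$
*Moreover, $c\nu\le\mathbb E\|\Sigma_\gamma\|\le C\nu$.*

Let $L=\lceil\log_2n\rceil$. A *flag* is a sequence $P_0,\dots,P_L$ of mutually orthogonal projections, possibly zero, with sum $I$. We write
$$
r_l=\operatorname{rank}P_l,\qquad D=\sum_l2^{-l}P_l .
$$

**Lemma 4.5 (Multiscale prior).** *There is a probability measure $\pi$ on a finite set of flags, depending only on $T$, such that every $u$ with $|u|\le1$ has a flag satisfying*
$$
\Sigma_u\preceq2D,\qquad \operatorname{tr}D\le7,\qquad -\log\pi(P_0,\dots,P_l)\le C\nu\sum_{i\le l}(r_i+1)\quad\text{for all }l .
$$
*Here $\pi(P_0,\dots,P_l)$ denotes the marginal probability of the initial segment.*

### 4.2 A PAC-Bayesian Bound for Orbits

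**Theorem 4.6 (Equivariant Chevet inequality).** *Let $h$ be a seminorm on $\mathbb R^m$ with smallest Lipschitz constant $\rho$. Then*
$$
c\big(\mathbb Eh(\gamma)+\rho\sqrt\nu\big)\le\mathbb E\sup_{|u|\le1}\Big(\int h(\Gamma T_gu)^2\,dg\Big)^{1/2}\le C\big(\mathbb Eh(\gamma)+\rho\sqrt\nu\big).
$$

For the trivial group $\nu=n+1$, and this is Chevet's inequality with Euclidean domain. A group average replaces the ambient dimension by $\nu$.

To prove the upper bound, we perturb the maximizing vector by a Gaussian of covariance $D/\nu$ and reveal the result one scale at a time. The KL divergence bounds what each scale discloses about $\Gamma$. We then replace $\Gamma$, block by block, by a nearby matrix whose blocks are conditionally Gaussian. The errors from different scales add in square, which is why no logarithmic factor appears.

**Remarks on sample complexity.** Suppose that $\mathcal X$ is compact and is covered by $(K/t)^k$ balls of radius $t$ for every $t\le\operatorname{diam}\mathcal X$, where $k\ge5$. For i.i.d. samples from $\mu$, one has $\mathbb E\Delta\le CKN^{-1/k}$ [BL14]. By Corollary 4.2, $(CK/\alpha)^k$ noiseless measurement vectors give expected error at most $\alpha$. There is no further dependence on $n$ or $G$.

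The model need not be exact. For any invariant $\mu$ and $\mu'$ on $\mathbb R^n$, the same operator satisfies
$$
W_2(\mu,\mu')\le2W_2(A\mu,A\mu')+3\tau,\qquad \tau^2=\int\operatorname{dist}(x,\mathcal X)^2\,d\mu(x). \tag{2}
$$

**Comparison to [TCD23].** In our notation $\kappa=\max_jc_jn_j/d_j$, so
$$
\kappa/4\le\nu\le1+\kappa+\log J .
$$
In passing from uniqueness to stability, the dimension $k$ is replaced by $\omega^2$, as in ordinary compressed sensing, and $\kappa$ is replaced by $\nu$. The two costs still add. The exact threshold for uniqueness is a separate question, which we do not treat.

## 5 Examples

**Translations.** For cyclic shifts of a signal or image with $n$ pixels, $\nu\asymp\log n$. Let $\mathcal X$ consist of all linear combinations of $k$ shifts of $q$ unknown templates. This is a union of at most $(qn)^k$ subspaces of dimension at most $k$, so $\omega^2\le Ck\log(qn)$. The model can therefore be learned stably from $O(k\log(qn))$ measurements per signal. This is the usual compressed sensing budget for known templates.

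**Rotations.** Let $SO(3)$ act on spherical harmonics of degree less than $b$, so that $n=b^2$. Then $n_j=1$, $d_j=2j-1$ and $\nu=2$. Learning costs only a constant factor more measurements than recovery. Every cyclic subgroup fixes at least $b$ independent harmonics, so applying the cyclic theorem of [TCD23] to a subgroup requires $m>\sqrt n$.

**Small groups.** For a finite group, $\sum_jd_j^2\le4|G|$, and hence $\nu\ge n/(4|G|)$. Flips and quarter turns alone can save only a constant factor.

## 6 Conclusion

For Gaussian operators, stable recovery and stable learning together require and need only order $\omega^2+\nu$ measurements, for every compact group and every invariant signal set.

The result has limits. The signal set is fixed before the operator is drawn, and structured operators such as inpainting masks are not covered. The lower bound is for fixed distortion. Corollary 4.2 treats noise as adversarial and does not average it out, and we do not show that its estimator can be computed efficiently.

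# Supplementary Material

## A Gaussian Tools and Proofs of the Perturbation Bounds

### A.1 Gaussian tools

We use four published facts.

**(G1) Concentration [LT91].** If $f$ is a $\rho$-Lipschitz function of a standard Gaussian vector, then
$$
\mathbb P(f>\mathbb Ef+\rho t)\le e^{-t^2/2},\qquad \|f-\mathbb Ef\|_p\le C\rho\sqrt p .
$$
If $f$ is a seminorm, then $\|f\|_2$ is at most $C$ times its median.

**(G2) Gordon's bounds [Gor88].** We have $\mathbb E\|\Gamma\|\le\sqrt m+\sqrt n$, and
$$
\mathbb P\Big(\sup_{y\in\mathcal S}\big||\Gamma y|-\sqrt m\big|>\omega+1+t\Big)\le2e^{-t^2/2}.
$$

**(G3) Chi-square tails [LM00].**
$$
\mathbb P\big(|\chi_q^2/q-1|>2\sqrt{a/q}+2a/q\big)\le2e^{-a}.
$$

**(G4) Transport [Tal96, BKM05].** Suppose that the law of a random vector $\xi$ has finite KL divergence $K$ from the standard Gaussian law. The increasing triangular (Knothe–Rosenblatt) map sends $\xi$ to a standard Gaussian vector $\xi'$ with $\mathbb E|\xi-\xi'|^2\le2K$. The map is built from conditional distribution functions, so it can be applied measurably to conditional laws.

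### A.2 Proof of Lemma 4.3

By (1), the Fourier blocks of $Z$ are $d_j^{-1/2}G_{j,k}$, where the $G_{j,k}$ are independent standard Gaussian $n_j\times n_j$ matrices. Hence
$$
\|Z\|\le4\max_{j,k}d_j^{-1/2}\|G_{j,k}\| .
$$
By (G1) and (G2),
$$
\mathbb P\big(\|G_{j,k}\|>2\sqrt{n_j}+2\sqrt{\log j}+t\big)\le j^{-2}e^{-t^2/2}.
$$
A union bound gives $\|Z\|\le C(\sqrt\nu+t)$ with probability at least $1-7e^{-t^2/2}$. Integrating in $t$ proves the first claim.

Put $\sigma=1/(32\,\mathbb E\|Z\|)$. Let $\mathcal B$ be the closed spectral ball of radius $1/16$ about zero in the space of equivariant matrices. Markov's inequality gives $\mathbb P(\sigma Z\in\mathcal B)\ge1/2$. A projection $P$ of rank $r$ has $\|P\|_F^2=r$. A change of measure and the symmetry of $\mathcal B$ give
$$
\mathbb P(\sigma Z\in P+\mathcal B)=e^{-r/(2\sigma^2)}\,\mathbb E\big[\cosh(\langle P,Z\rangle/\sigma)\,\mathbf 1_{\sigma Z\in\mathcal B}\big]\ge\tfrac12e^{-r/(2\sigma^2)} .
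$$
For a separated set of projections, the balls $P+\mathcal B$ are disjoint. When $r\ge1$, the set therefore has at most $2e^{r/(2\sigma^2)}\le e^{C\nu r}$ elements. The case $r=0$ is trivial. ∎

For each projection $R$, fix a maximal separated subset $\mathcal N_r(R)$ of the rank-$r$ projections $P\preceq R$. It is a $1/8$-net of those projections and has at most $e^{C\nu r}$ elements.

### A.3 Proof of Lemma 4.4

The matrix $M=\int T_g^\top HT_g\,dg$ is symmetric and equivariant. Let $F$ be its spectral projection for an eigenvalue of largest modulus, and let $r=\operatorname{rank}F$. Choose $P\in\mathcal N_r(I)$ with $\|P-F\|\le1/8$. Since $P-F$ has rank at most $2r$,
$$
|\operatorname{tr}(MP)|\ge r\|M\|-\tfrac{2r}{8}\|M\|=\tfrac34r\|M\| .
$$

For each fixed projection $P$ of rank $r$, the variable $\operatorname{tr}(MP)/r=\operatorname{tr}(HP)/r$ has the law of $\chi^2_{mr}/(mr)-1$. Apply (G3) with $a=r(C'\nu+t)$, and take a union bound over $r\ge1$ and $P\in\mathcal N_r(I)$. For large $C'$ the total failure probability is at most $e^{-t}$. This proves the tail bound.

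When $m=1$ we have $M=\Sigma_\gamma-I$, so $\mathbb E\|\Sigma_\gamma\|\le C\nu$.

For the reverse inequality, note that $\|\Sigma_\gamma\|\ge|P\gamma|^2/\operatorname{rank}P$ for every nonzero projection $P$. We make three choices.

- The choice $P=I$ gives $\mathbb E\|\Sigma_\gamma\|\ge1$.
- Let $\gamma_j$ be the component of $\gamma$ in the $j$th isotypic block. Its orbit spans an invariant subspace of dimension at most $d_j^2$. Projecting onto that subspace gives $\mathbb E\|\Sigma_\gamma\|\ge\mathbb E|\gamma_j|^2/d_j^2=n_j/d_j$.
- For each $i\le j$, fix one copy of $\psi_i$ and a unit vector $a_i$ in it. These vectors are orthonormal and $d_i\le d_j$. Hence $\mathbb E\|\Sigma_\gamma\|\ge d_j^{-1}\,\mathbb E\max_{i\le j}\langle\gamma,a_i\rangle^2\ge c(\log j)/d_j$.

Together these give $\mathbb E\|\Sigma_\gamma\|\ge c\nu$. ∎

### A.4 Proof of Lemma 4.5

We define $\pi$ sequentially. At step $l<L$, let $R=I-\sum_{i<l}P_i$. Among the ranks $r\ge0$ for which $\mathcal N_r(R)$ is nonempty, draw one with probability proportional to $2^{-r-1}$. Then draw $P_l$ uniformly from $\mathcal N_r(R)$. Finally, let $P_L$ be the remaining projection. By Lemma 4.3, every flag produced in this way satisfies the stated bound on $-\log\pi$.

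Fix $u$. We construct its flag together with equivariant matrices $S_l$ such that
$$
0\preceq S_l\preceq2^{-l}\Big(I-\sum_{i<l}P_i\Big). \tag{3}
$$
We start from $S_0=\Sigma_u$, which has trace at most one.

At step $l<L$, write $S=S_l$ and $b=2^{-l}$. Let $F$ be the spectral projection of $S$ for eigenvalues greater than $b/4$, and let $r$ be its rank. Then $F\preceq R$. Choose $P=P_l\in\mathcal N_r(R)$ with $\|P-F\|\le\delta:=1/8$, and set
$$
Q=R-P,\qquad O=QSP,\qquad S_{l+1}=QSQ+b^{-1}OO^\top .
$$

*Domination.* Expanding $(bP-O)(bP-O)^\top\succeq0$ gives $O+O^\top\preceq bP+b^{-1}OO^\top$. Since $S=PSP+O+O^\top+QSQ$,
$$
S_l\preceq2bP_l+S_{l+1}. \tag{4}
$$

*Norm.* Because $QP=0$ and $F$ commutes with $S$,
$$
O=Q\big(S(P-F)-(P-F)S\big),\qquad\text{so}\quad\|O\|\le2\delta b .
$$
Also $S\preceq\frac b4I+bF$ and $\|QF\|=\|Q(F-P)\|\le\delta$. Therefore
$$
\|S_{l+1}\|\le b\big(\tfrac14+5\delta^2\big)\le b/2,
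$$
which is (3) at the next step.

*Trace.* We have $\operatorname{tr}(PS)\ge\frac b4\operatorname{tr}(PF)\ge\frac b4(1-\delta^2)r$, and $O$ has rank at most $r$. Hence
$$
\operatorname{tr}S_{l+1}\le\operatorname{tr}S_l-br\Big(\frac{1-\delta^2}{4}-4\delta^2\Big)\le\operatorname{tr}S_l-\frac{br}{6}.
$$

Summing over $l<L$ gives $\sum_{l<L}2^{-l}r_l\le6$. Since $2^{-L}r_L\le1$, we get $\operatorname{tr}D\le7$. Iterating (4) and using $S_L\preceq2^{-L}P_L$ gives $\Sigma_u\preceq2D$. ∎

## B Proof of Theorem 4.6

Write $N_\Gamma(u)=\big(\int h(\Gamma T_gu)^2dg\big)^{1/2}$. This is a seminorm in $u$, so its supremum over the unit ball is at most twice its maximum over a finite $1/2$-net of the sphere. Assign to each point of the net a flag from Lemma 4.5. Let $u=u(\Gamma)$ be the maximizer in the net, with ties broken in a fixed order. The quantities $P_l,r_l,D$ below refer to its flag and are random.

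### B.1 Posterior and prior

Given $\Gamma$, draw a fresh standard Gaussian vector $\gamma\in\mathbb R^n$, conditioned on the event
$$
\|\Sigma_\gamma\|\le C_1\nu,\qquad |D^{1/2}\gamma|^2\le28 .
$$
This event is symmetric under $\gamma\mapsto-\gamma$. By Lemma 4.4, the bound $\operatorname{tr}D\le7$ and Markov's inequality, it has probability at least $1/2$ for a suitable absolute constant $C_1$. Put
$$
v=u+\nu^{-1/2}D^{1/2}\gamma,\qquad v_l=P_lv .
$$
Since $D$ is equivariant and $\nu\ge1$,
$$
|v|\le7,\qquad \Sigma_v\preceq2\Sigma_u+2\nu^{-1}D^{1/2}\Sigma_\gamma D^{1/2}\preceq CD. \tag{5}
$$
By symmetry $\mathbb E[v\mid\Gamma]=u$. Jensen's inequality then gives $\mathbb EN_\Gamma(u)\le\mathbb EN_\Gamma(v)$, so it suffices to bound the latter.

Let $M_l=(P_0,v_0,\dots,P_l,v_l)$. Its posterior is its conditional law given $\Gamma$. For its prior, draw the projections from $\pi$, and then draw the $v_i$ independently from $\mathcal N(0,2^{-i}\nu^{-1}P_i)$.

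Given the projections, let $p$ and $q$ be the prior and posterior laws of $(v_0,\dots,v_l)$. Let $q_0$ be the Gaussian law obtained without conditioning $\gamma$. Then $q\le2q_0$, and $q$ has the same mean as $q_0$. Since $\log(dq_0/dp)$ is affine,
$$
\mathrm{KL}(q\|p)=\mathrm{KL}(q\|q_0)+\mathrm{KL}(q_0\|p)\le\log2+\frac\nu2\sum_{i\le l}2^i|P_iu|^2\le\log2+\nu\sum_{i\le l}r_i .
$$
The last step uses $|P_iu|^2=\operatorname{tr}(P_i\Sigma_u)\le2^{1-i}r_i$.

The projections add $-\log\pi(P_0,\dots,P_l)$ to the divergence. Mutual information is at most the expected divergence of the posterior from any fixed prior. Thus
$$
I(\Gamma;M_l)\le C\nu\,\mathbb E\sum_{i\le l}(r_i+1).
$$
Exchanging the order of summation and using $\operatorname{tr}D\le7$, we obtain
$$
\sum_{l=0}^L2^{-l}I(\Gamma;M_l)\le C\nu. \tag{6}
$$

### B.2 Sequential transport

Define increasing $\sigma$-fields
$$
\mathcal F_l=\sigma(M_l,\Gamma P_0,\dots,\Gamma P_{l-1})\quad(l\le L),\qquad \mathcal F_{L+1}=\sigma(M_L,\Gamma).
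$$
Let $\mathcal G_l$ be the standard Gaussian law on $\{W\in\mathbb R^{m\times n}:W=WP_l\}$. Only finitely many such spaces occur, and we fix an orthonormal basis in each.

The information $I(\Gamma;M_l)$ also equals the expected divergence of the law of $\Gamma$ given $M_l$ from the standard Gaussian law. Once $M_l$ is fixed, the standard Gaussian law is a product over the blocks $P_0,\dots,P_l$ and their complement. The chain rule for KL divergence gives
$$
\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\Gamma P_l\mid\mathcal F_l)\,\big\|\,\mathcal G_l\big)\le I(\Gamma;M_l).
$$
Apply (G4) conditionally on $\mathcal F_l$. This produces an $\mathcal F_{l+1}$-measurable matrix $\Gamma'_l$, whose conditional law given $\mathcal F_l$ is $\mathcal G_l$, with
$$
\mathbb E\|\Gamma P_l-\Gamma'_l\|_F^2\le2I(\Gamma;M_l).
$$

Put $\Gamma'=\sum_l\Gamma'_l$ and $E=\Gamma-\Gamma'$, so that $EP_l=\Gamma P_l-\Gamma'_l$. By (5) and (6),
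$$
\mathbb E\int|ET_gv|^2dg=\mathbb E\operatorname{tr}(E\Sigma_vE^\top)\le C\sum_l2^{-l}\,\mathbb E\|EP_l\|_F^2\le C\nu. \tag{7}
$$

### B.3 The Gaussian part

Fix $g$. Since the projections are equivariant,
$$
\Gamma'T_gv=\sum_{l=0}^L\xi_l,\qquad \xi_l=\Gamma'_lT_gv_l .
$$
The vector $\xi_l$ is $\mathcal F_{l+1}$-measurable. Given $\mathcal F_l$, it has law $\mathcal N(0,a_lI_m)$ with $a_l=|v_l|^2$.

Append a vector $\xi_{L+1}$ which, given $\mathcal F_{L+1}$, has law $\mathcal N(0,a_{L+1}I_m)$ with $a_{L+1}=49-|v|^2\geq0$. For every $\theta\in\mathbb R^m$, successive conditioning gives
$$
\mathbb E\prod_{l=0}^{L+1}\exp\big(\mathrm i\langle\theta,\xi_l\rangle+a_l|\theta|^2/2\big)=1 .
$$
The $a_l$ sum to the constant $49$, so $\sum_{l=0}^{L+1}\xi_l$ has law $\mathcal N(0,49I_m)$. Removing the last term by conditional Jensen, we get
$$
\mathbb Eh(\Gamma'T_gv)^2\le49\,\mathbb Eh(\gamma)^2,
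$$
where $\gamma$ is now standard Gaussian in $\mathbb R^m$.

Integrate over $g$. With (7) and (G1),
$$
\mathbb EN_\Gamma(v)\le\mathbb EN_{\Gamma'}(v)+\rho\Big(\mathbb E\int|ET_gv|^2dg\Big)^{1/2}\le C\big(\mathbb Eh(\gamma)+\rho\sqrt\nu\big).
$$
This proves the upper bound.

### B.4 The lower bound

For a fixed unit vector $u$, we have $\mathbb EN_\Gamma(u)\ge\mathbb E\int h(\Gamma T_gu)\,dg=\mathbb Eh(\gamma)$.

There is also a vector $a$ with $|a|=\rho$ and $h\ge|\langle a,\cdot\rangle|$. Hence $\sup_{|u|\le1}N_\Gamma(u)\ge\|\Sigma_{\Gamma^\top a}\|^{1/2}$, which has the law of $\rho\|\Sigma_\gamma\|^{1/2}$. The map $\gamma\mapsto\|\Sigma_\gamma\|^{1/2}$ is a norm. By (G1) and Lemma 4.4, its median and its mean are at least $c\sqrt\nu$. ∎

## C Proof of Theorem 4.1

**Theorem C.1 (Stability for all couplings).** *Under the hypotheses of Theorem 4.1, with probability at least $1-\eta$, part 1 holds and*
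$$
\mathbb E|A(v-x)|^2\approx_\varepsilon\mathbb E|v-x|^2 \tag{8}
$$
*for every square-integrable random pair $(x,v)$ in which $x\in\mathcal X$ and $v$ has an invariant law. The expectations are over the pair, whose joint law may depend on $A$. On the same event, $\mathbb E|Av|^2\approx_\varepsilon\mathbb E|v|^2$ for every such $v$.*

### C.1 Three seminorms

For an $n\times n$ matrix $H$, define
$$
F_1(H)=\sup_{y\in\mathcal S}|\langle y,Hy\rangle|,\qquad F_2(H)=\Big\|\int T_g^\top HT_g\,dg\Big\|,
$$
$$
F_3(H)=\sup_{|u|\le1}\Big(\int\sup_{y\in\mathcal S}\langle y,HT_gu\rangle^2\,dg\Big)^{1/2}.
$$
Take $H=A^\top A-I$. We claim that for $p\ge1$ and $m\ge\omega^2+\nu+p$,
$$
\|F_i(H)\|_p\le C\sqrt{\frac{\omega^2+\nu+p}{m}},\qquad i=1,2,3. \tag{9}
$$

First let $A$ be Gaussian. The cases $i=1,2$ follow by integrating the tails in (G2) and Lemma 4.4.

For $i=3$, let $A'$ be an independent copy of $A$. The matrices $B=(A+A')/\sqrt2$ and $B'=(A-A')/\sqrt2$ are again independent copies of $A$, and
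$$
A^\top A-A'^\top A'=B^\top B'+B'^\top B .
$$
Jensen's inequality in $A'$ gives $\|F_3(H)\|_p\le2\|F_3(B^\top B')\|_p$.

Condition on $B$ and put
$$
h(z)=\sup_{y\in\mathcal S}|\langle By,z\rangle|,\qquad w_B=\mathbb E_\gamma h(\gamma),\qquad \rho_B=\sup_{y\in\mathcal S}|By| .
$$
With $\Gamma=\sqrt m\,B'$, we have $\sqrt m\,F_3(B^\top B')=\sup_{|u|\le1}N_\Gamma(u)$. This is a $\rho_B$-Lipschitz function of $\Gamma$. By Theorem 4.6 and (G1), its conditional $L^p$ norm is at most
$$
C\big(w_B+\rho_B(\sqrt\nu+\sqrt p)\big).
$$

It remains to average over $B$. Given $\gamma$, the vector $B^\top\gamma$ is Gaussian with covariance $|\gamma|^2I/m$. As $\mathcal S$ is symmetric, this gives $\mathbb Ew_B\le\omega$. Also $w_B$ is a $1$-Lipschitz function of $\sqrt m\,B$, so $\|w_B\|_p\le\omega+C\sqrt p$. Finally, (G2) gives $\|\rho_B\|_p\le C$. This proves (9) for Gaussian operators.

Now let $A$ be the matrix of signs of the entries of $\Gamma$, divided by $\sqrt m$. Entry by entry,
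$$
\mathbb E\big[\Gamma^\top\Gamma/m-I\,\big|\,A\big]=\tfrac2\pi(A^\top A-I).
$$
Jensen's inequality transfers (9) to this case.

Take $p=1+\log(1/\eta)$. By Markov's inequality, with probability at least $1-\eta$,
$$
F_1(H)+F_2(H)+F_3(H)\le\varepsilon/4. \tag{10}
$$
In Sections C.2 and C.3 we fix an operator satisfying (10).

### C.2 Proof of Theorem C.1

The bound on $F_1$ is part 1. The bound on $F_2$ gives the last assertion of the theorem.

Let $\Pi$ be a Borel nearest-point map onto $\mathcal X$. Given the pair $(x,v)$, draw an independent Haar element $g$ and set
$$
v'=T_g^{-1}v,\qquad z=T_g\Pi(v'),\qquad u=v-z=T_g\big(v'-\Pi(v')\big). \tag{11}
$$
Since $v$ has an invariant law, $v'$ is independent of $g$. So $z$ and $u$ have invariant laws. Moreover $z\in\mathcal X$, and
$$
|u|=\operatorname{dist}(v,\mathcal X)\le|v-x|,\qquad |z-x|\le2|v-x| .
$$
Invariance of the law of $u$ gives
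$$
|\mathbb E\langle u,Hu\rangle|\le F_2\,\mathbb E|u|^2,\qquad \mathbb E\sup_{y\in\mathcal S}\langle y,Hu\rangle^2\le F_3^2\,\mathbb E|u|^2 .
$$
Expand $v-x=(z-x)+u$. The vector $z-x$ is a multiple of an element of $\mathcal S$. Applying Cauchy–Schwarz to the cross term,
$$
|\mathbb E\langle v-x,H(v-x)\rangle|\le(4F_1+4F_3+F_2)\,\mathbb E|v-x|^2\le\varepsilon\,\mathbb E|v-x|^2 .
$$
This is (8). ∎

### C.3 Consequences

**Part 2.** Fix $v\in\mathbb R^n$ and let $g$ be Haar distributed. Applying (8) to the pair $(T_g\Pi(v),T_gv)$ gives the upper bound.

For the lower bound, fix $t>0$. From a countable dense subset of $\mathcal X$, choose $x_g$ measurably so that
$$
|AT_gv-Ax_g|^2\le\operatorname{dist}(AT_gv,A\mathcal X)^2+t .
$$
The $x_g$ are bounded by part 1. Apply (8) to $(x_g,T_gv)$, use $|T_gv-x_g|\ge\operatorname{dist}(v,\mathcal X)$, and let $t\to0$.

**Part 3.** Every coupling of $\mu$ and $\mu'$ maps to a coupling of $A\mu$ and $A\mu'$. By disintegration, every coupling of $A\mu$ and $A\mu'$ arises in this way. Take infima in (8).

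**Inequality (2).** Apply (11) to $v\sim\mu$, and let $\mu_0$ be the law of $z$. Then $\mu_0$ is invariant and supported on $\mathcal X$, with
$$
W_2(\mu,\mu_0)\le\tau,\qquad W_2(A\mu,A\mu_0)\le\sqrt{3/2}\,\tau .
$$
Part 3 gives $W_2(\mu_0,\mu')\le\sqrt2\,W_2(A\mu_0,A\mu')$. The triangle inequality then yields
$$
W_2(\mu,\mu')\le\sqrt2\,W_2(A\mu,A\mu')+(1+\sqrt3)\tau .
$$

**Corollary 4.2.** Feasible pairs satisfy $\mathbb E|v|^2\le2\,\mathbb E|Av|^2$, so minimizing sequences are tight. The constraints are weakly closed and the cost is lower semicontinuous. Hence a minimizer exists.

An optimal coupling of the empirical measure of the $x_i$ with $\mu$ gives a feasible pair. By part 1, its cost is at most $(\sqrt{3/2}\,\Delta+s)^2$. The minimizer therefore satisfies
$$
\big(\mathbb E|A(v-x_\iota)|^2\big)^{1/2}\le\sqrt{3/2}\,\Delta+2s .
$$
By (8),
$$
\big(\mathbb E|v-x_\iota|^2\big)^{1/2}\le\sqrt3\,\Delta+2\sqrt2\,s\le2\Delta+3s .
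$$
Conditional Jensen gives the bound for the $\hat x_i$. The triangle inequality gives the bound for $\hat\mu$.

### C.4 Necessity of the number of measurements

Let $A=\Gamma/\sqrt m$, and let $\gamma$ be the first row of $\Gamma$. Suppose that parts 1 and 3 hold with $\varepsilon=1/2$. Part 1 implies
$$
\sup_{y\in\mathcal S}\langle\gamma,y\rangle^2\le3m/2 .
$$

Let $\mu$ be uniform on the orbit of a point of $\mathcal X$. Let $\mu'$ be uniform on the orbit of $tu$, where $|u|=1$. Divide the inequality in part 3 by $t^2$ and let $t\to\infty$. This gives $\int|AT_gu|^2dg\le3/2$. The integral is at least $u^\top\Sigma_\gamma u/m$, and $u$ is arbitrary, so
$$
\|\Sigma_\gamma\|\le3m/2 .
$$

By (G1) and Lemma 4.4, the medians of $\sup_{y\in\mathcal S}\langle\gamma,y\rangle^2$ and $\|\Sigma_\gamma\|$ are at least $c\omega^2$ and $c\nu$, respectively. If the two bounds hold with probability greater than $1/2$, it follows that $m\ge c(\omega^2+\nu)$. This completes the proof of Theorem 4.1. ∎
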